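# Estimating the first frequency moment of a data stream with two hash tables

Claude

*Autonomous unpublished manuscript*

**Introduction.** A data stream is a sequence of $m$ updates $(i,v)$, where $i\in[n]=\{1,\ldots,n\}$ and $v$ is an integer with $|v|\le M$. The frequency vector $f$ starts at zero, and the update $(i,v)$ adds $v$ to $f_i$. We wish to estimate $F_1=\sum_i|f_i|$ within a factor $1\pm\epsilon$ in one pass, using little space and little time per update. As usual, the stream is fixed independently of the algorithm's random bits, and all stored random bits count towards space. Time is measured in arithmetic operations on words of $O(\log(nmM/\epsilon))$ bits. Logarithms in asymptotic bounds are taken to be at least 1.

**Previous Work.** Indyk [8] estimated $F_1$ with Cauchy sketches, and Kane, Nelson and Woodruff [11] attained optimal space. Both algorithms change $\Omega(\epsilon^{-2})$ counters per update. The main theorem of Ganguly and Kar [5, Theorem 4] gives success probability $6/7$ with $O(\epsilon^{-2}\log(nmM/\epsilon)\log\epsilon^{-1})$ bits and update time $O(\log\epsilon^{-1}\log^2(n/\epsilon))$. Nelson and Woodruff [12] independently found a similar algorithm. Kane, Nelson, Porat and Woodruff [10] obtained $O(\epsilon^{-2}\log(mM)+\log\log n)$ bits with update time $O(\log^2\epsilon^{-1}\log\log\epsilon^{-1})$. Kacham, Pagh, Thorup and Woodruff [9] reduced the time to $O(\log n)$ for polynomially small $\epsilon$. These four fast algorithms all identify the heavy items, analyze separate estimators for heavy and light items, and derandomize a geometric mean of stable sketches.

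The work closest to ours in method is that of Wang [13]. It writes $F_1$ and other moments as positive combinations of the *harmonic moments* $\sum_i(1-\cos\gamma f_i)$, and estimates these from sparse signed sums. Following Cohen [4], it observes that such estimates can be combined however they are correlated. That sketch has logarithmically many sampling levels, uses $O(\epsilon^{-2}\log^2(nM/\epsilon))$ bits, and assumes a random oracle.

We also borrow several smaller ideas. Our tables are rows of a CountSketch [2], and we read them much as linear counting [14] reads the fraction of empty buckets. The logarithm of an average of cosines is used as an estimator in [11]. The search over scales appears in [6], and pairwise independent weights of the form $1/u$ come from precision sampling [1]. Results of the type of Lemma 1 appear in [11] and [7, Lemma 4.1]. Reduction modulo $2\pi$ before a Taylor expansion is applied to a whole sum in [6]; we apply it to each summand.

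**This work.** We give a short proof of the theorem of [5], with the stronger bounds of $O(\epsilon^{-2}\log(nmM/\epsilon))$ bits and $O(\log\epsilon^{-1})$ time per update. The algorithm keeps two tables of integers and changes one counter in each per update. It uses no heavy hitters, stable distributions or generators for space-bounded computation. The main point is that one table with $C$ buckets estimates a harmonic moment of value between 1 and $C$ with *relative* error $O(C^{-1/2})$, so large items need no separate treatment. Beyond elementary facts, the proof uses only the Fourier series of $|\sin x|$ and polynomial hashing.

Computing the answer after the stream ends takes $O(\epsilon^{-5}\log(mM/\epsilon))$ evaluations of elementary functions. This is slower than in [10], but the theorem of [5] places no bound on it. We make no attempt to optimize constants.

**Algorithm.** *Notation.* Let $B$ be the least odd integer with $B\ge4000/\epsilon$, and put $C=B^2$ and $N=B^3$. Let $k$ be the least even integer with $k\ge3\log_2C+800$. For $z\in\mathbb R^n$ and integers $a\ge1$, define
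$$D(z)=\sum_{i\in[n]}(1-\cos z_i),\qquad p_a=\frac1{2a-1}-\frac1{2a+1}.$$
Then $\sum_ap_a=1$ and $\sum_{a>N/2}p_a=1/N$. The classical Fourier series $\frac\pi2|\sin(x/2)|=1-\sum_{a\ge1}p_a\cos ax$, valid for all real $x$, gives
$$G(t):=\frac\pi2\sum_{i\in[n]}\left|\sin\frac{tf_i}2\right|=\sum_{a\ge1}p_aD(atf).\tag{1}$$
When $t>0$ and $tF_1$ is small, $G(t)$ is close to $\frac\pi4tF_1$. The first table estimates each term of (1) with $a<N/2$. The second estimates the rest of the series, by letting each item sample its own value of $a$.

Choose $k$-wise independent pairs $(h(i),\xi(i))$, each uniform in $[C]\times\{-1,1\}$. Independently of these, choose pairwise independent integer weights $w(i)$ with
$$\mathsf{Pr}[w(i)=a]=Np_a\qquad(a>N/2).$$
The generation of these variables from short seeds is described at the end. For $z\in\mathbb R^n$, define the table $T(z)$ by
$$T_b(z)=\sum_{i:h(i)=b}\xi(i)z_i,\qquad b\in[C].$$
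The algorithm stores $T(f)$ and $T(wf)$, where $(wf)_i=w(i)f_i$. Thus the update $(i,v)$ adds $\xi(i)v$ to bucket $h(i)$ of the first table, and $\xi(i)w(i)v$ to the same bucket of the second.

The estimators are
$$V(z)=\frac1C\sum_{b\in[C]}\cos T_b(z),\qquad\hat D(z)=-C\ln\max\{V(z),1/e\}\in[0,C],$$
$$\hat G(t)=\sum_{a<N/2}p_a\hat D(atf)+\frac1N\hat D(t\,wf).$$
Since $T$ is linear, the two stored tables determine $\hat G(t)$ for every $t$. The *scales* are the numbers $t=2^r/(2BmM)\le1$, with $r=0,1,\ldots$. After the stream ends, find the least scale $t$ with $\hat G(t)\ge1/(8B)$ and return
$$\hat F_1=\frac{4\hat G(t)}{\pi t}.$$
If there is no such scale, return 0.

**Analysis.** We begin by showing that limited independence nearly preserves the expected cosine of a sum. A random variable $W$ is *symmetric* if $W$ and $-W$ have the same distribution.

**Lemma 1.** *Let $W_1,\ldots,W_n$ be $k$-wise independent symmetric random variables, where $k\ge2$ is even, and let $\Lambda=\sum_i\mathsf E[1-\cos W_i]$. Let $S$ be their sum, and let $S'$ be the sum of fully independent variables with the same marginals. Then*
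$$|\mathsf E\cos S-\mathsf E\cos S'|\le2^{1-k}(e^{134\Lambda}-1).$$

*Proof.* Reduce each summand modulo $2\pi$ into $[-\pi,\pi]$, sending an odd multiple of $\pi$ to the endpoint of the same sign. This preserves symmetry, independence and all the cosines in the statement. So assume that $|W_i|\le\pi$.

The Taylor polynomial of $\cos x$ of order $k-1$ has error at most $x^k/k!$, and the first $k$ moments of $S$ and $S'$ agree. Hence
$$|\mathsf E\cos S-\mathsf E\cos S'|\le\frac{2\,\mathsf E[(S')^k]}{k!}\le2^{1-k}\big(\mathsf E\cosh2S'-1\big).$$
For $0\le x\le\pi$, convexity gives $\sinh x\le(x/\pi)\sinh\pi$, and concavity gives $x/\pi\le\sin(x/2)$. As $\sinh^2\pi<134$, it follows that $\cosh2x-1\le134(1-\cos x)$ for $|x|\le\pi$. By symmetry and independence,
$$\mathsf E\cosh2S'=\prod_i\mathsf E\cosh2W_i\le\prod_i\big(1+134\,\mathsf E[1-\cos W_i]\big)\le e^{134\Lambda}.\qquad\square$$

Next we bound the error of one table. Put $\phi(x)=9x/B+3\sqrt x/B^2$, a concave function of $x\ge0$.

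**Lemma 2.** *For every fixed $z\in\mathbb R^n$ with $D(z)\le C$, we have $\mathsf E|\hat D(z)-D(z)|\le\phi(D(z))$.*

*Proof.* We omit the argument $z$. Let $d_i=1-\cos z_i\in[0,2]$ and $\mu=\prod_i(1-d_i/C)$.

Suppose first that the pairs $(h(i),\xi(i))$ are fully independent. Insert the items one at a time, and let $U_i$ be the sum of the cosines of the buckets after $i$ insertions. Thus $U_0=C$ and $U_n=CV$. Item $i$ adds $y=\xi(i)z_i$ to a uniformly random bucket, whose previous content we call $R$. Averaging $\cos(R+y)$ over the sign gives $(1-d_i)\cos R$, and averaging $\cos R$ over the bucket gives $U_{i-1}/C$. Therefore
$$\mathsf E[U_i\mid\text{first }i-1\text{ insertions}]=(1-d_i/C)\,U_{i-1}.\tag{2}$$
In particular, $\mathsf EV=\mu$ and $\mathsf E[1-\cos R]=1-\prod_{j<i}(1-d_j/C)\le D/C$. Moreover,
$$U_i-U_{i-1}+d_i=\cos(R+y)-\cos R-\cos y+1=-4\sin\frac R2\,\sin\frac y2\,\cos\frac{R+y}2.$$
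The square of this expression is at most $4d_i(1-\cos R)$. So the conditional variance of $U_i$, given the earlier insertions, has expectation at most $4d_iD/C$. By (2) and the law of total variance, $\mathsf{Var}[U_i]\le\mathsf{Var}[U_{i-1}]+4d_iD/C$. Summing over $i$ and dividing by $C^2$ gives
$$\mathsf E[(V-\mu)^2]\le4D^2/C^3\qquad\text{under full independence.}\tag{3}$$

To pass to $k$-wise independence, expand
$$(V-\mu)^2=\frac1{2C^2}\sum_{b,b'}\big(\cos(T_b+T_{b'})+\cos(T_b-T_{b'})\big)-\frac{2\mu}C\sum_b\cos T_b+\mu^2.$$
The absolute values of the coefficients of the cosines sum to at most 3. Each argument is a sum $\sum_iW_i$, where $W_i$ is symmetric and depends only on $(h(i),\xi(i))$. Either $W_i=\pm z_i$ with probability at most $2/C$, or $W_i=\pm2z_i$ with probability $1/C$, and otherwise $W_i=0$. Since $1-\cos2z_i\le4d_i$, Lemma 1 applies with $\Lambda\le4D/C$. Using $D\le C$ and the choice of $k$, the expectation in (3) therefore changes by at most
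$$6\cdot2^{-k}(e^{536D/C}-1)\le6\cdot2^{-k}e^{536}D/C\le D/C^4.$$
Hence $\mathsf E|V-\mu|\le2D/C^{3/2}+\sqrt D/C^2$. Comparing products factor by factor also gives $|\mu-e^{-D/C}|\le\sum_id_i^2/(2C^2)\le D/C^2$. Thus
$$\mathsf E|V-e^{-D/C}|\le3D/C^{3/2}+\sqrt D/C^2.$$
The map $x\mapsto-C\ln\max\{x,1/e\}$ is $3C$-Lipschitz, and it sends $V$ to $\hat D$ and $e^{-D/C}$ to $D$. The lemma follows because $C=B^2$. $\square$

We now add up the errors in the series (1).

**Lemma 3.** *If $t>0$ and $tF_1\le1/(2B)$, then $\mathsf E|\hat G(t)-G(t)|\le8\sqrt{tF_1/N}$.*

*Proof.* Write $G=G(t)$, so that $G\le tF_1\le1/(2B)$. Let $Y=D(t\,wf)$ and $\nu=\mathsf EY$. By (1) and the distribution of the weights,
$$G=\sum_{a<N/2}p_aD(atf)+\frac\nu N.\tag{4}$$
In particular $\nu\le NG\le C$. Since $Y$ is a sum of pairwise independent variables with values in $[0,2]$, we have $\mathsf{Var}[Y]\le2\nu$. For every choice of the weights,
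$$\mathsf E\big[\,|\hat D(t\,wf)-\nu|\;\big|\;w\,\big]\le\phi(Y)+|Y-\nu|.$$
For $Y\le C$ this follows from Lemma 2. For $Y>C$ it holds because $\hat D\in[0,C]$ and in fact $\nu\le NG\le C/2$, so that $|\hat D-\nu|\le C-\nu<Y-\nu$. Averaging over $w$ and using concavity,
$$\mathsf E|\hat D(t\,wf)-\nu|\le\phi(\nu)+\sqrt{2\nu}.$$
Lemma 2 also applies to each $a<N/2$, since $D(atf)\le atF_1\le C$. The coefficients in (4) sum to 1, so concavity gives
$$\mathsf E|\hat G(t)-G|\le\sum_{a<N/2}p_a\phi(D(atf))+\frac{\phi(\nu)+\sqrt{2\nu}}N\le\phi(G)+\sqrt{2G/N}.$$
The right side equals $\big(9\sqrt{BG}+3/\sqrt B+\sqrt2\big)\sqrt{G/N}$, which is at most $8\sqrt{tF_1/N}$. $\square$

*The returned estimate.* If $F_1=0$, both tables vanish and the algorithm returns 0. Otherwise $1\le F_1\le mM$. Call a scale *small* if $tF_1\le1/(2B)$. The first scale is small, and the largest small scale $t^*$ satisfies $t^*F_1>1/(4B)$. By Lemma 3,
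$$\mathsf E\sum_{t\text{ small}}|\hat G(t)-G(t)|\le\frac8{\sqrt{2BN}}\sum_{r\ge0}2^{-r/2}<\frac{20}{B^2}.$$
By Markov's inequality, the sum is at most $200/B^2$ with probability at least $9/10$. Assume that this holds.

Since $|x-\sin x|\le|x|^3/6$, every small scale has $|G(t)-\frac\pi4tF_1|\le(tF_1)^3\le1/B^2$. Allow a further error of $1/B^2$ in the numerical evaluation of $\hat G(t)$. The computed values then satisfy
$$\Big|\hat G(t)-\frac\pi4tF_1\Big|\le\frac{202}{B^2}<\frac\epsilon{19B}\qquad\text{for every small scale }t.\tag{5}$$
In particular $\hat G(t^*)>(\frac\pi{16}-\frac1{19})/B>1/(8B)$, so the search stops at a small scale $t$. At that scale, (5) gives $\frac\pi4tF_1>(\frac18-\frac1{19})/B>1/(14B)$. Dividing (5) by $\frac\pi4tF_1$ yields $|\hat F_1/F_1-1|<14\epsilon/19$, which leaves room for rounding the output.

*Random bits.* Fix a prime $q$ between $(100nN)^2$ and $2(100nN)^2$. Choose independent uniformly random polynomials $g$ and $g'$ over $\mathbb F_q$, of degrees less than $k$ and less than 2. Their values, represented in $\{1,\ldots,q\}$, are uniform and are respectively $k$-wise and pairwise independent (cf. [3]). Put $u_i=g(i)/q$ and $u_i'=g'(i)/q$. Identify $[C]\times\{-1,1\}$ with $[2C]$, and set
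$$(h(i),\xi(i))=\lceil2Cu_i\rceil,\qquad w(i)=\lfloor(N/u_i'+1)/2\rfloor.\tag{6}$$

For the analysis only, subtract an independent uniform amount in $[0,1/q)$ from each $u_i$ and each $u_i'$. These numbers become uniform on $(0,1]$ and keep their independence. Then (6) has exactly the distribution assumed above, because $w(i)=a$ if and only if $N/(2a+1)<u_i'\le N/(2a-1)$.

The subtraction changes a value in (6) only if its argument lies in a cell $((j-1)/q,j/q]$ containing a jump of the relevant step function. The first function has at most $2C$ jumps. The second has at most $N\sqrt q/2$ jumps above $1/\sqrt q$, and its other jumps lie in the first $\lceil\sqrt q\rceil$ cells. So each function has at most $N\sqrt q$ such cells, and the probability that any value changes is at most $2nN/\sqrt q\le1/50$. The actual algorithm therefore fails with probability at most $1/10+1/50<1/7$.

*Space and time.* The algorithm stores $k+2$ elements of $\mathbb F_q$ and $2C$ integers of absolute value at most $NqmM$. This is $O(\epsilon^{-2})$ words. An update evaluates $g$, $g'$ and (6) in $O(k)$ operations on $O(\log(n/\epsilon))$-bit integers, and then changes two counters.

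The final computation makes $O(NC)$ evaluations of elementary functions at each of $O(\log(mM/\epsilon))$ scales. Each cosine has a rational argument that occupies $O(1)$ words. Since $\hat G$ is a convex combination of values of $\hat D$, each $3C$-Lipschitz in $V$, keeping $O(\log B)$ bits after the binary point gives the accuracy $1/B^2$ used in (5). The sums are accumulated term by term in $O(1)$ further words. This completes the proof of our result, which contains Theorem 4 of [5].

**Theorem 4.** *Let $0<\epsilon<1$. On any fixed stream of $m$ updates in $[n]\times\{-M,\ldots,M\}$, the one-pass algorithm above returns $\hat F_1$ with $|\hat F_1-F_1|\le\epsilon F_1$ with probability at least $6/7$. It uses $O(\epsilon^{-2}\log(nmM/\epsilon))$ bits, including its random seeds, and $O(\log\epsilon^{-1})$ word operations per update in the worst case.* $\square$

## References

[1] A. Andoni, R. Krauthgamer, and K. Onak. "Streaming Algorithms via Precision Sampling". In *Proceedings of IEEE FOCS*, 2011.

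[2] M. Charikar, K. Chen, and M. Farach-Colton. "Finding frequent items in data streams". *Theoretical Computer Science*, 312(1):3–15, 2004.

[3] M. N. Wegman and J. L. Carter. "New hash functions and their use in authentication and set equality". *J. Comp. Sys. and Sc.*, 22(3):265–279, 1981.

[4] E. Cohen. "HyperLogLog Hyperextended: Sketches for Concave Sublinear Frequency Statistics". In *Proceedings of ACM KDD*, 2017.

[5] S. Ganguly and P. Kar. "Estimating first frequency moment of data stream in nearly optimal space and time". Earlier version: arXiv:1005.0809, 2010.

[6] S. Ganguly and P. Kar. "Estimating small frequency moments of data stream: a characteristic function approach". arXiv:1005.1122, 2010.

[7] P. Gopalan, D. M. Kane, and R. Meka. "Pseudorandomness via the discrete Fourier transform". In *Proceedings of IEEE FOCS*, 2015. arXiv:1506.04350.

[8] P. Indyk. "Stable distributions, pseudorandom generators, embeddings, and data stream computation". *J. ACM*, 53(3):307–323, 2006.

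[9] P. Kacham, R. Pagh, M. Thorup, and D. P. Woodruff. "Pseudorandom Hashing for Space-bounded Computation with Applications in Streaming". In *Proceedings of IEEE FOCS*, 2023. arXiv:2304.06853.

[10] D. M. Kane, J. Nelson, E. Porat, and D. P. Woodruff. "Fast Moment Estimation in Data Streams in Optimal Space". In *Proceedings of ACM STOC*, 2011. arXiv:1007.4191.

[11] D. M. Kane, J. Nelson, and D. P. Woodruff. "On the Exact Space Complexity of Sketching and Streaming Small Norms". In *Proceedings of ACM-SIAM SODA*, 2010.

[12] J. Nelson and D. P. Woodruff. "Fast Manhattan Sketches in Data Streams". In *Proceedings of ACM PODS*, 2010.

[13] D. Wang. "Harmonic Decomposition in Data Sketches". arXiv:2403.15366, 2024.

[14] K.-Y. Whang, B. T. Vander-Zanden, and H. M. Taylor. "A linear-time probabilistic counting algorithm for database applications". *ACM Trans. Database Syst.*, 15(2):208–229, 1990.
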